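# Star discrepancy modulo permutations and the numerical derivation of minimum distance estimators

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 11K38, 62F10, 65D32

**Keywords:** Minimum distance estimation; Star discrepancy; Exchangeability; Tractability; Schur multipliers

## Abstract

A minimum distance estimator can be derived offline, as a function of a sample of size $n$, by minimizing an empirical distance over $L$ design points. The usual error bound involves the star discrepancy, which cannot be small unless $L$ is at least of order $n$. This paper asks what is gained by ignoring the order of the observations. We prove that for every $n$ there is a sequence whose first $L$ points, together with their coordinate permutations, have star discrepancy at most $CL^{-1}\exp(c\sqrt{\log L\log\log L})$, with constants independent of $n$. This holds for the uniform measure and for mixtures of i.i.d. laws over a smooth finite-dimensional family. For the uniform measure, a factor $\exp(c'(\log L)^{1/3})$ is necessary in any bound uniform in $n$. For arbitrary exchangeable laws, $\log\log L$ is replaced by $\log(en)$, and some dependence on $n$ is unavoidable. The bounds apply to the estimation error for $\mathscr L^p$ distances with even $p$ and symmetric models of bounded Hardy–Krause variation. The designs are shown to exist, but no efficient construction is given.

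## 1. Introduction

The minimum distance (MD) method [19] estimates a parameter by choosing the member of a family of distributions that is closest to the data. When many samples must be processed, it is attractive to compute the estimator once, as a function of the sample. Cervellera and Macciò [4] proposed a procedure of this kind, called global approximate minimum distance (GAMD) estimation.

Formally, let $X=[0,1]$ and $z=(x_1,\dots,x_n)\in X^n$. Let $F(\cdot,\theta)$ be a family of distribution functions, and let $\tilde F_n(\cdot,z)$ be the empirical distribution function, possibly smoothed. Given an even integer $p$, models $\psi(z,\alpha)$ with $\alpha\in\Lambda$, and a probability measure $\mu_n$ on $X^n$, the aim is to minimize

$$\Phi(\alpha)=\int_{X^n}\int_X\big(F(t,\psi(z,\alpha))-\tilde F_n(t,z)\big)^p\,dt\,\mu_n(dz).$$

In [4], $\mu_n$ is uniform, and $\Phi$ is replaced by the average $\Phi_{\rm emp}$ of its integrand over $L$ points $(t_l,z_l)$. Under a bound on the Hardy–Krause variation, the resulting estimation error is controlled by the star discrepancy of these points. It therefore decays almost linearly in $L$ for fixed $n$.

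The difficulty is that the dimension of the integral grows with the sample size. Every set of $L$ points in $X^n$ has star discrepancy at least $\min(\varepsilon_0,cn/L)$, for absolute constants $\varepsilon_0,c>0$ [10]. For general measures, the available upper bounds have the form $c\sqrt{n/L}$ [2,9] or $c_n(\log L)^{n-1/2}/L$ [1]. However, the MD problem does not depend on the order of the observations. If the model is symmetric too, one design point does the work of $n!$ points. *Does this make the almost linear rate independent of the sample size?*

In this paper we show that it does, for uniform $\mu_n$ and for smooth parametric mixtures of i.i.d. laws. In particular, star discrepancy $\varepsilon$ can be reached with $\varepsilon^{-1-o(1)}$ orbits of the symmetric group, uniformly in the dimension. The mixtures matter statistically, because for large $n$ a uniform point of $X^n$ rarely resembles a sample from a nonuniform distribution.

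The closest earlier work is that of Weimar [18] and of Nuyens, Suryanarayana and Weimar [12,13], who studied permutation invariance as a source of tractability. For Lebesgue measure and Korobov-type Hilbert spaces, [12] gives dimension-independent bounds of order $L^{-1/2}$, under conditions on the parameters of the space. Higher-order rules with improved dependence on the dimension are given in [13]. Those spaces consist of continuous periodic functions, and the results do not cover the Hardy–Krause class.

Our proofs use the transference principle [1] and the factorization bound for combinatorial discrepancy [3,11]. The additional observation is that a symmetrized box is an average of boxes in the order statistics which typically have only about $\log n$ active sides. These sides are the records of a random permutation. For smooth mixtures, concentration then replaces $n$ by a power of $\log L$.

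Section 2 introduces the symmetric discrepancy, and Section 3 states the convergence results. Section 4 checks the assumptions in two case studies, and Section 5 gives conclusions. Auxiliary tools and proofs are in the Appendices.

## 2. The symmetric sampling approach

It is convenient to allow $r\ge0$ auxiliary coordinates that are not permuted. Design points then have the form $w=(y,z)\in X^r\times X^n$. Let $\mu$ be a Borel probability measure on this space, invariant under permutations of the coordinates of $z$. For $\tau\in X^n$, define the symmetrized box

$$B_\tau(z)=\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\prod_{i=1}^n\mathbf 1[x_i\le\tau_{\sigma(i)}].$$

Let $\mathscr T$ be the class of functions $\mathbf 1[y\le v]B_\tau(z)$, with $v\in X^r$, $\tau\in X^n$ and the inequality understood coordinatewise.

**Definition 2.1.** The *symmetric discrepancy* of $w^L=(w_1,\dots,w_L)$ is

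$$\mathscr D_s(w^L)=\sup_{f\in\mathscr T}\Big|\frac1L\sum_{l=1}^Lf(w_l)-\int f\,d\mu\Big|.$$

Equivalently, $\mathscr D_s(w^L)$ is the star discrepancy with respect to $\mu$ of the $n!L$ permuted points, counted with multiplicity. Write $V_{\rm HK}$ for the Hardy–Krause variation anchored at $\mathbf 1$, and put $\|f\|_{\rm HK}=|f(\mathbf 1)|+V_{\rm HK}(f)$.

**Lemma 2.1.** *The largest integration error of $w^L$ over Borel functions that are symmetric in $z$ and have $V_{\rm HK}\le1$ equals $\mathscr D_s(w^L)$. Moreover, $\|fg\|_{\rm HK}\le\|f\|_{\rm HK}\|g\|_{\rm HK}$ for all $f,g$ of bounded variation.*

The analysis rests on two representations of $B_\tau$. Order the observations as $x_{[1]}\ge\dots\ge x_{[n]}$ and the thresholds as $\tau_1\le\dots\le\tau_n$. An index $i$ is a *record* of $\sigma$ if $\sigma(i)<\sigma(j)$ for all $j<i$. Let $\nu(t)$ be the number of observations larger than $t$.

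**Lemma 2.2.**

(i) *For a uniformly random permutation $\sigma$,*

$$B_\tau(z)=\mathbb E\prod_{i\text{ a record of }\sigma}\mathbf 1[x_{[i]}\le\tau_{\sigma(i)}].\tag{1}$$

(ii) *For $0\le b\le n$, with an empty box equal to 1,*

$$B_\tau(z)=\prod_{a=1}^b\Big(1-\frac{\nu(\tau_a)}{n-a+1}\Big)\cdot B_{(\tau_{b+1},\dots,\tau_n)}(x_{[1]},\dots,x_{[n-b]}).\tag{2}$$

*Also, $B_\tau(z)=0$ if $\nu(\tau_a)>n-a$ for some $a$.*

Formula (2) is a form of the classical count of rook placements on a Ferrers board [7]. Both lemmas are proved in Appendix B.

## 3. Convergence results

Below, $c$ denotes positive absolute constants, whose value may change between occurrences.

**Assumption 3.1.** The $z$-marginal of $\mu$ is $\int G_\beta^{\otimes n}\,\pi(d\beta)$, where $\pi$ is any probability measure on $[0,1]^k$. The distribution function $G_\beta$ has a density $g(x,\beta)>0$ on $(0,1)$, of class $C^k$ in $\beta$. For some $A\ge1$,

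$$|\partial_Ig(x,\beta)|\le A\,g(x,\beta)\qquad\text{for all }I\subseteq\{1,\dots,k\},$$

where $\partial_I=\prod_{j\in I}\partial/\partial\beta_j$.

The uniform measure satisfies this assumption with $k=0$ and $A=1$.

**Theorem 3.1.** *Under Assumption 3.1, there is a sequence $w_1,w_2,\dots$ such that, for every $L\ge3$,*

$$\mathscr D_s(w^L)\le\frac CL\exp\big(c\sqrt{\log L\,\log\log L}\big).$$

*The constant $C$ depends only on $r$, $k$ and $A$. The sequence depends on $n$ and $\mu$, and can be chosen in any prescribed Borel set of $\mu$-measure one.*

The exponent of $L$ is optimal, and the subpolynomial factor cannot be replaced by a power of $\log L$.

**Theorem 3.2.** *Let $r=0$ and let $\mu$ be uniform. If $L\ge2^{64n^3}$, every design satisfies $\mathscr D_s(w^L)\ge2^n/(48L)$. Hence, for all sufficiently large $L$,*

$$\sup_n\ \inf_{w^L}\mathscr D_s(w^L)\ge\frac1L\exp\big(c(\log L)^{1/3}\big).$$

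Without Assumption 3.1, the dependence on $n$ is still mild, but it does not disappear.

**Theorem 3.3.**

(i) *For every invariant $\mu$, there is a sequence in any prescribed Borel set of measure one such that*

$$\mathscr D_s(w^L)\le\frac{C(r)}L\exp\big(c\sqrt{\log L\,\log(en)}\big)\qquad(L\ge3).$$

(ii) *Independent points with law $\mu$ satisfy $\mathbb E\,\mathscr D_s(w^L)\le c\sqrt{(r+\log(en))/L}$.*

(iii) *Let $r=0$. For every $L$ there are an $n$ and a finite mixture $\mu$ of i.i.d. laws on $X^n$ such that every design has $\mathscr D_s(w^L)\ge1/10$.*

We now return to the GAMD method.

**Assumption 3.2.** The models $\psi(\cdot,\alpha)$ are Borel and symmetric in $z$, and

$$V=\sup_{\alpha\in\Lambda}\big\|(t,z)\mapsto F(t,\psi(z,\alpha))\big\|_{\rm HK}<\infty.$$

**Corollary 3.1.** *Let $p$ be even, let $\mu_n$ be a mixture as in Assumption 3.1, and let Assumption 3.2 hold. There is a sequence $(t_l,z_l)$, independent of the models, such that for $L\ge3$ every minimizer $\alpha_L^*$ of $\Phi_{\rm emp}$ satisfies*

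$$\Phi(\alpha_L^*)-\inf_{\alpha\in\Lambda}\Phi(\alpha)\le\frac{C(k,A)\,(V+2)^p}{L}\exp\big(c\sqrt{\log L\,\log\log L}\big).$$

Notice that no smoothness of $\tilde F_n$ is needed. The bound holds for every bandwidth, and also for the ordinary empirical distribution function. All proofs are in Appendix B.

## 4. Case studies

Corollary 3.1 is independent of $n$ whenever $V$ is bounded in $n$. We verify this for a class of symmetric models and the two families considered in [4], with the domain rescaled to $X$.

Take any functions $\phi_j$ on $X$ with $\|\phi_j\|_{\rm HK}\le1$, for example $\phi_j=\mathbf 1_{[0,v_j]}$. Let each component of $\psi$ be a polynomial in the averages $n^{-1}\sum_i\phi_j(x_i)$, with absolute coefficients summing to at most $R$. By Lemma 2.1, each component has norm at most $R$, whatever the degree, the number of averages or the sample size.

If $F$ extends to an entire function $\sum a_{i,\mathbf j}t^i\theta^{\mathbf j}$, it follows that

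$$V\le\sum|a_{i,\mathbf j}|\,2^iR^{|\mathbf j|}<\infty.\tag{3}$$

### 4.1. Rayleigh distribution

With $\theta=1/(2\sigma^2)$, the function $F(t,\theta)=1-e^{-\theta t^2}$ is entire, so (3) applies. The design law may be uniform. It may also be any mixture of Rayleigh samples conditioned on $X$, with $\theta$ in a compact interval. Indeed, the conditional density is proportional to $xe^{-\theta x^2}$, and its logarithmic derivative in $\theta$ is bounded.

### 4.2. Mixtures of Gaussians

For two normal components with known variances, $F$ is entire in $t$, the mixing weight and the two means. Thus (3) applies again. After conditioning on $X$, the density is smooth and bounded away from zero on compact parameter boxes. Assumption 3.1 therefore holds with $k=3$, for every prior on such a box.

## 5. Conclusions and future work

For uniform design laws and smooth parametric mixtures, symmetry gives an integration error $L^{-1+o(1)}$ on the Hardy–Krause unit ball, uniformly in the sample size. The GAMD estimation error inherits this rate when $V$ stays bounded. The approximation error of the models is a separate matter, and reducing it may increase $V$.

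Two questions remain open. The exact subpolynomial factor lies between those of Theorems 3.1 and 3.2. It would also be useful to have an efficient construction of the designs.

## Appendix A. Multiplier norms and halving

Fix $q\ge2$. Write $\|\cdot\|_q$ for the Schatten norm of a matrix, $\|\cdot\|_{\rm op}$ for its operator norm, and $\circ$ for the entrywise product. We use three known results.

- **(T1)** There is an absolute $C_0\ge1$ such that setting the entries above the diagonal of a square matrix to zero multiplies its Schatten norm by at most $\kappa:=C_0q$ [5,6].
- **(T2)** The factorization norm of a matrix satisfies $\gamma_2(M)=\sup_{Y\ne0}\|M\circ Y\|_{\rm op}/\|Y\|_{\rm op}$ [14, Theorem 5.1].
- **(T3)** For a real matrix $M$ with $h$ rows, there is a sign vector $\epsilon$ with $\|M\epsilon\|_\infty\le c\,\gamma_2(M)\sqrt{\log 2h}$ [11, inequality (2)].

Given a list of $N\ge2$ points, identify a function with its vector of $N$ values. For a class $\mathscr A\subset\mathbb R^N$, let $\rho(\mathscr A)$ be the least constant such that

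$$\|M\circ Y\|_q\le\rho(\mathscr A)\|Y\|_q$$

for all $Y$ and all finite matrices $M$ with rows in $\mathscr A$. Rows may be repeated. Sums and products of classes are taken pointwise, and $\operatorname{aco}$ denotes the closed absolutely convex hull.

**Lemma A.1.**

(a) *If $f\in\mathscr A$, then $\|f\|_\infty=\rho(\{f\})\le\rho(\mathscr A)$.*

(b) *$\rho(\mathscr A+\mathscr A')\le\rho(\mathscr A)+\rho(\mathscr A')$ and $\rho(\mathscr A\mathscr A')\le\rho(\mathscr A)\rho(\mathscr A')$.*

(c) *$\rho(\operatorname{aco}\mathscr A)=\rho(\mathscr A)$.*

(d) *$\rho(\bigcup_j\mathscr A_j)^2\le\sum_j\rho(\mathscr A_j)^2$.*

(e) *If $\mathscr A\subset[0,h]^N$ is totally ordered pointwise, then $\rho(\mathscr A)\le\kappa h$.*

(f) *If $\mathscr A$ is covered by $e^H$ sup-norm balls of radius $1/N$, there are signs $\epsilon_l$ with*

$$\sup_{f\in\operatorname{aco}\mathscr A}\Big|\sum_l\epsilon_lf_l\Big|\le cN^{1/q}\rho(\mathscr A)\sqrt{H+1}+2.$$

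**Proof.** For (a), a matrix whose rows all equal $f$ acts by $Y\mapsto Y\operatorname{diag}(f)$. Part (b) follows by adding or composing multipliers.

For (c), a matrix with rows in the absolutely convex hull is an average of matrices $DM$. Here $M$ has rows in $\mathscr A$ and $D$ is diagonal with entries $\pm1$. Closure is handled by continuity.

For (d), split $W=M\circ Y$ into row blocks $W_j=M_j\circ Y_j$, where $M_j$ has rows in $\mathscr A_j$. Then

$$\|W\|_q^2=\Big\|\sum_jW_j^*W_j\Big\|_{q/2}\le\sum_j\|W_j\|_q^2\le\sum_j\rho(\mathscr A_j)^2\|Y\|_q^2.$$

For (e), write $M=\int_0^h\mathbf 1[M>v]\,dv$. Each matrix $\mathbf 1[M>v]$ has nested rows. After reordering, it is a submatrix of a triangular matrix of ones, so (T1) applies.

For (f), choose a $2/N$-net inside $\mathscr A$ with at most $e^H$ elements, and let these be the rows of $M$. Since $Y$ has $N$ columns,

$$\|M\circ Y\|_{\rm op}\le\|M\circ Y\|_q\le\rho(\mathscr A)N^{1/q}\|Y\|_{\rm op}.$$

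Now apply (T2) and (T3). Passing from the net to $\mathscr A$ costs at most 2, and taking the hull costs nothing. □

The next lemma is the transference principle of [1, Theorem 3], adapted to real-valued functions. The points may carry additional labels.

**Lemma A.2.** *Let $\mu'$ be a probability measure concentrated on $\Omega$, and let $E\ge1$. Suppose every list of $N\ge2$ points of $\Omega$ has signs with*

$$\sup_{f\in\mathscr T}\Big|\sum_l\epsilon_lf(w_l)\Big|\le EN^{1/q}\log N.$$

*Then, for every $L\ge2$, some $L$ points of $\Omega$ integrate $\mathscr T$ against $\mu'$ with error at most $cEL^{1/q-1}\log L$. They can be selected from almost every infinite i.i.d. sample from $\mu'$.*

**Proof.** Members of $\mathscr T$ are averages of indicators of boxes. By the Glivenko–Cantelli theorem, the first $2^jL$ sample points have error at most $1/L$ when $j$ is large.

Since $1\in\mathscr T$ and $0\le f\le1$, the signs of a list of even length $N$ can be balanced while at most doubling their bound. Keeping the positive half then changes each average by at most $2EN^{1/q-1}\log N$. Halve repeatedly and sum over $N=2^jL,\dots,2L$. The sum has the stated order because $q\ge2$. □

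## Appendix B. Proofs

**Proof of Lemma 2.1.** The Koksma–Hlawka inequality for general measures bounds the integration error of a Borel function by $V_{\rm HK}$ times the star discrepancy ([8]; [2, Theorem 1]). Apply it to the $n!L$ permuted points. Conversely, every member of $\mathscr T$ is symmetric and has variation at most 1.

On a product grid containing 0 and 1 in each coordinate, a function has a unique expansion $f=\sum_\tau a_\tau\mathbf 1_{[0,\tau]}$. Up to sign, the coefficients are $f(\mathbf 1)$ and the mixed differences that define $V_{\rm HK}$. Hence $\|f\|_{\rm HK}$ is the supremum of $\sum|a_\tau|$ over all grids. The product inequality follows because the intersection of two anchored boxes is an anchored box. □

**Proof of Lemma 2.2.** (i) If $i$ is not a record, some record $j<i$ has $\sigma(j)<\sigma(i)$. The constraint at $j$ then gives

$$x_{[i]}\le x_{[j]}\le\tau_{\sigma(j)}\le\tau_{\sigma(i)},$$

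so the constraint at $i$ is redundant.

(ii) Assign a uniformly chosen unused observation to each of $\tau_1,\tau_2,\dots$ in turn. A step succeeds if the observation does not exceed its threshold. After $a-1$ successes, all $\nu(\tau_a)$ observations above $\tau_a$ are still unused. The next step therefore succeeds with probability $1-\nu(\tau_a)/(n-a+1)$. If one of the first $b$ such probabilities is zero, both sides of (2) vanish.

After $b$ successes, the unused observations include all those above $\tau_b$, and so do the $n-b$ largest observations. The other members of either list satisfy every remaining threshold. This proves (2). Finally, success of the first $a$ steps requires $\nu(\tau_a)\le n-a$. □

We next bound two basic classes on an arbitrary list of $N$ points. Let $\mathscr O=\{\mathbf 1[y\le v]\}$. By Lemma A.1(b) and (e),

$$\rho(\mathscr O)\le\kappa^r,\qquad|\mathscr O|\le(N+1)^r.\tag{4}$$

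For $1\le j\le n$, let $\mathscr B_j$ consist of the functions $B_\tau(x_{[1]},\dots,x_{[j]})$ with $\tau\in X^j$, and let $\mathscr B_0=\{1\}$.

**Lemma B.1.** *For $1\le j\le n$,*

$$\rho(\mathscr B_j)\le(ej)^\kappa,\qquad|\mathscr B_j|\le(jN+1)^j.\tag{5}$$

**Proof.** Use (1) with the same random permutation for all rows. For fixed $i$, the functions $\mathbf 1[x_{[i]}\le t]$ are totally ordered. Thus $\rho(\mathscr B_j)\le\mathbb E\kappa^{R_j}$, where $R_j$ is the number of records.

The record indicators are independent, with means $1/i$ [15]. Hence

$$\mathbb E\kappa^{R_j}=\prod_{i=1}^j\Big(1+\frac{\kappa-1}{i}\Big)\le(ej)^\kappa.$$

For the cardinality bound, each threshold has at most $jN+1$ positions relative to the observed values. □

**Reduction from sequences to finite sets.** It suffices to prove Theorems 3.1 and 3.3(i) for each $L$ separately, with points selected from an i.i.d. sample, possibly a conditioned one. The passage to sequences is standard, and we recall it.

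Add an independent uniform auxiliary coordinate $y_0$. Suppose the finite-set result gives $L\mathscr D_s\le\Delta(L)$, with $\Delta$ nondecreasing. Take sets of sizes $1,2,4,\dots$, sort each by its almost surely distinct values of $y_0$, and concatenate them.

Consider the first $i$ points of the set of size $2^j$, and let $v_0$ be the last of their $y_0$-values. For $f$ in the original class $\mathscr T$,

$$\Big|\sum_{l\le i}f(w_l)-2^jv_0\int f\,d\mu\Big|\le\Delta(2^j),\qquad|i-2^jv_0|\le\Delta(2^j).$$

The first $L$ points of the sequence therefore satisfy $L\mathscr D_s\le2(1+\log_2L)\Delta(L)$. Both stated bounds absorb this logarithm.

**Proof of Theorem 3.3.** (i) Put $\ell=\log L$ and $\lambda=\log(en)$. If $\ell<4\lambda$, then $e^{2\sqrt{\ell\lambda}}\ge L$ and the bound is trivial.

Otherwise take $q=\sqrt{\ell/\lambda}\ge2$. Since $\mathscr T=\mathscr O\mathscr B_n$, (4), (5) and Lemma A.1(f) allow us to use Lemma A.2 with

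$$E=C(r)\,\kappa^r\,n\,(en)^\kappa.$$

Each of $L^{1/q}$, $n$ and $(en)^\kappa$ is at most $e^{c\sqrt{\ell\lambda}}$. Also $\kappa^r\ell\le C(r)e^{\sqrt\ell}$. This proves (i).

(ii) For fixed $\sigma$, the product of $\mathbf 1[y\le v]$ and the integrand in (1) is the indicator of an orthant in $r+R_n$ fixed coordinates. These orthants have VC dimension at most $r+R_n$. Their expected uniform sampling error is at most $c\sqrt{(r+R_n)/L}$ [17, Section 8.3]. Average over $\sigma$ and use $\mathbb ER_n\le\log(en)$.

(iii) Put $\varepsilon=1/100$ and $d=100^L+1$. Fix $0<v_1<\dots<v_d<1$ and a large integer $R$. For each $b\in\{0,1\}^d$, choose a distribution function on $X$ with

$$G_b(v_i)=1-R^{-2i-2b_i}.$$

This is possible because the prescribed values are nondecreasing in $i$. With $m_i=R^{2i+1}$, we have $G_b(v_i)^{m_i}\to b_i$ as $R\to\infty$. Let $\mu$ be the uniform mixture of the laws $G_b^{\otimes n}$.

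Let $\tau^{ij}$ have $m_i$ entries equal to $v_i$, another $m_j$ equal to $v_j$, and all others equal to 1. For large $R$, the integral of $B_{\tau^{ij}}$ is within $\varepsilon$ of $1/2$ if $i=j$, and within $\varepsilon$ of $1/4$ otherwise.

Fix such an $R$ and put $a_i(z)=(1-\nu(v_i)/n)^{m_i}$. Comparing sampling with and without replacement gives $|B_{\tau^{ij}}-a_ia_j|\le\varepsilon$ on $X^n$ once $n$ is large. For any design, the pigeonhole principle gives $i\ne j$ with $|a_i(z_l)-a_j(z_l)|\le\varepsilon$ for every $l$. Comparing $\tau^{ii}$ with $\tau^{ij}$ yields $1/4\le2\mathscr D_s+5\varepsilon$, which proves (iii). □

**Proof of Theorem 3.1.** In this proof, $C$ depends only on $r,k,A$. By enlarging $C$, we may assume $\ell=\log L\ge9$. Set

$$q=\sqrt{\ell/\log\ell}\ge2,\qquad s_0=\lceil(1224\,C_0)^8\ell^4\rceil,\qquad n_0=2s_0,\qquad J=\lceil48A(2\kappa)^k\rceil.$$

Notice that $s_0\ge(1224\kappa)^8$. If $n\le n_0$, then $\log(en)\le c\log\ell$ and Theorem 3.3(i) suffices. Assume therefore that $n>n_0$.

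*Step 1: typical samples.* Attach to $w\sim\mu$ a label $\beta$, drawn from the conditional law of the mixing parameter given $z$. Partition $[0,1]^k$ into $J^k$ cubes $Q$ of side $1/J$, with lower corners $\beta_Q$. For $\beta\in Q$, Assumption 3.1 gives $|\log g(x,\beta)-\log g(x,\beta_Q)|\le Ak/J$. Hence

$$\tfrac12\le g(x,\beta)/g(x,\beta_Q)\le2.\tag{6}$$

For $\beta\in Q$ and $0\le s\le n$, define $t_s$ by $n(1-G_{\beta_Q}(t_s))=s$, and put

$$\nu_s=\nu(t_s),\qquad\bar\nu_s=n(1-G_\beta(t_s)),\qquad\xi_s=\nu_s-\bar\nu_s.$$

Both $\nu_s$ and $\bar\nu_s$ are nondecreasing in $s$, and $\bar\nu_s$ is 2-Lipschitz by (6). Given $\beta$, the count $\nu_s$ is binomial with mean $\bar\nu_s\le2s$. For $s\ge1$, Bernstein's inequality gives

$$\mathbb P(|\xi_s|>s^{3/4})\le2e^{-\sqrt s/5}.$$

Let $\Omega$ be the event that $|\xi_s|\le s^{3/4}$ for all integers $s\in[s_0,n]$. Summing the last bound gives $\mathbb P(\Omega^c)\le1/L$. By monotonicity, on $\Omega$ we have

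$$|\xi_s|\le2s^{3/4}\qquad\text{for all real }s\in[s_0,n].\tag{7}$$

Conditioning on $\Omega$ changes the integral of any member of $\mathscr T$ by at most $1/L$. It remains to verify the hypothesis of Lemma A.2 on $\Omega$. Fix a list of $N\ge2$ points of $\Omega$. In Steps 2–4, functions are restricted to those points whose labels lie in one cube $Q$.

*Step 2: relative fluctuations have small multiplier norm.* Let $S\ge s_0$ and $h=4S^{3/4}\le S$. Split $[S,2S]\cap[s_0,n]$ into at most $2S/h$ intervals of length at most $h$. On an interval with left endpoint $s'$, write

$$\xi_s=\xi_{s'}+(\nu_s-\nu_{s'})-(\bar\nu_s-\bar\nu_{s'}).$$

By (7), the first term is bounded by $h$. The two increments form totally ordered classes, with values in $[0,4h]$ and $[0,2h]$ respectively. By Lemma A.1(a), (b) and (e), the functions $\xi_s$ on this interval have $\rho\le7\kappa h$.

Parts (c) and (d) then give

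$$\rho\{\xi_s/s:s\in[S,2S]\cap[s_0,n]\}\le\frac{7\kappa h}{S}\sqrt{\frac{2S}h}\le20\kappa S^{-1/8}.$$

Apply (d) again, over $S=2^js_0$. The class $\mathscr E_1=\{6\xi_s/s:s_0\le s\le n\}$ satisfies

$$\rho(\mathscr E_1)\le306\,\kappa s_0^{-1/8}\le\tfrac14.$$

Next consider $\chi(\beta)=\bar\nu_s/s$ for fixed $s\ge s_0$. We have $\chi(\beta_Q)=1$, and $|\partial_I\chi|\le2A$ on $Q$ by Assumption 3.1 and (6). The fundamental theorem of calculus, applied in each coordinate, gives

$$\chi(\beta)-1=\sum_{I\ne\emptyset}\int_{Q_I}\partial_I\chi(v_I,\beta_{Q,I^c})\prod_{j\in I}\mathbf 1[\beta_j\ge v_j]\,dv_I.$$

Here $Q_I$ is the projection of $Q$ on the coordinates in $I$. The total absolute weight in this representation is at most $2^{k+1}A/J\le1/(24\kappa^k)$. Thus $6(\chi-1)\in\operatorname{aco}\mathscr E_2$, where

$$\mathscr E_2=\{(4\kappa^k)^{-1}\mathbf 1[\beta\ge v]:v\in\mathbb R^k\}.$$

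As in (4), $\rho(\mathscr E_2)\le1/4$.

Put $\mathscr E=\mathscr E_1\cup\mathscr E_2$ and $\eta_s=\nu_s/s-1=\xi_s/s+(\chi-1)$. For $s_0\le s\le n$ we obtain

$$\rho(\mathscr E)\le\tfrac12,\qquad3\eta_s\in\operatorname{aco}\mathscr E,\qquad|\eta_s|\le\tfrac16.\tag{8}$$

Let $\mathscr P$ be the class of all finite products of members of $\mathscr E$, including the empty product 1. By Lemma A.1(b) and (d),

$$\rho(\mathscr P)^2\le\sum_{j\ge0}4^{-j}<4.$$

*Step 3: factorization of the boxes.* Given ordered thresholds $\tau$, put $s_a=n(1-G_{\beta_Q}(\tau_a))$. These numbers are nonincreasing in $a$. Apply (2) with $b=\#\{a:s_a>s_0\}$. For $a\le b$, set $u_a=s_a/(n-a+1)$.

If some $u_a>3/2$, then (8) gives $\nu(\tau_a)\ge\frac56s_a>n-a$. In that case $B_\tau=0$ on all the points under consideration.

Otherwise, the $a$th factor in (2) is

$$(1-u_a)\cdot1-\frac{u_a}3\cdot3\eta_{s_a},\qquad\text{with }|1-u_a|+\frac{u_a}3\le1.$$

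By (8), each factor lies in $\operatorname{aco}(\{1\}\cup\mathscr E)$. Their product therefore lies in $\operatorname{aco}\mathscr P$.

The remaining factor in (2) involves only thresholds at least $t_{s_0}$. By (8), at most $n_0$ observations exceed $t_{s_0}$. If $n-b\le n_0$, this factor belongs to $\mathscr B_{n-b}$. If $n-b>n_0$, only the $n_0$ largest observations can violate a constraint. Conditioning on the thresholds assigned to them expresses the factor as an average of members of $\mathscr B_{n_0}$.

Consequently, every member of $\mathscr T$ lies in $\operatorname{aco}\mathscr G_Q$, where

$$\mathscr G_Q=\mathscr O\,\mathscr P\bigcup_{j\le n_0}\mathscr B_j,\qquad\rho(\mathscr G_Q)\le2\kappa^r\sqrt{n_0+1}\,(en_0)^\kappa.\tag{9}$$

*Step 4: covering numbers independent of $n$.* Put $S_1=(24N)^4$. By (7), members of $\mathscr E_1$ with $s>S_1$ are within $1/(2N)$ of zero.

For $s_0\le s\le\min(S_1,n)$, the vector of counts $\nu_s$ is nondecreasing and integer-valued, with entries at most $2S_1$. It is therefore constant on each of at most $1+2NS_1$ intervals. On each interval, $\xi_s/s$ is 1-Lipschitz in $s$, by (7) and the Lipschitz bound on $\bar\nu_s$. Since also $|\mathscr E_2|\le(N+1)^k$, the class $\mathscr E$ contains a $1/N$-net of size at most $N^C$.

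Members of $\mathscr E$ are bounded by $1/2$. A product of $j\ge\log_2N$ members is thus within $1/N$ of zero. For smaller $j$, replacing every factor by a net point changes the product by at most $j2^{1-j}/N\le1/N$. Hence $\mathscr P$ has covering number at most $\exp(C\log^2N)$ at radius $1/N$. By (4) and (5), $\mathscr G_Q$ has covering number at most $\exp(Cn_0^2\log^2N)$ at the same radius.

*Step 5: conclusion.* Extend each $\mathscr G_Q$ by zero to the whole list, which does not change $\rho$. Let $\mathscr G=\bigcup_Q\mathscr G_Q$. Every member of $\mathscr T$ is a sum of $J^k$ members of $\operatorname{aco}\mathscr G$, and

$$\rho(\mathscr G)\le J^{k/2}\max_Q\rho(\mathscr G_Q).$$

The quantities $J$, $\kappa$ and $n_0$ are at most $C\ell^C$. By (9), Step 4 and Lemma A.1(f), the hypothesis of Lemma A.2 holds with $E=C\ell^C(en_0)^\kappa$. Applying that lemma to the law conditioned on $\Omega$, and discarding the labels, gives

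$$\mathscr D_s(w^L)\le\frac1L+\frac{C\ell^C(en_0)^\kappa L^{1/q}}L.$$

Finally, $L^{1/q}=e^{\sqrt{\ell\log\ell}}$ and $(en_0)^\kappa\le e^{c\sqrt{\ell\log\ell}}$. The power of $\ell$ is at most $Ce^{\sqrt{\ell\log\ell}}$. This proves the theorem. □

**Proof of Theorem 3.2.** We use Roth's argument [16], keeping track of its constants. Apply it to the $N=n!L$ permuted points, and choose an integer $j$ with $2N\le2^j<4N$.

There are $\binom{j+n-1}{n-1}$ shapes of dyadic boxes of volume $2^{-j}$. For each shape, at least $2^{j-1}$ boxes have no point in their interior. On such a box, the integral of the local discrepancy against the $\pm1$-valued tensor Haar function has absolute value $4^{-n}2^{-2j}$. These Haar functions are orthogonal, with squared norm $2^{-j}$. Bessel's inequality gives

$$\mathscr D_s(w^L)\ge\frac{4^{-n}}{6\,n!\,L}\binom{j+n-1}{n-1}^{1/2}\ge\frac1{24L}\Big(\frac{\sqrt j}{4n^{3/2}}\Big)^{n-1}.$$

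The second inequality uses $n!\le n^{n-1}$ and $\binom{j+n-1}{n-1}\ge(j/n)^{n-1}$. Since $j\ge\log_2L\ge64n^3$, the first claim follows. For the second, take $n=\lfloor\frac14(\log_2L)^{1/3}\rfloor$. □

**Proof of Corollary 3.1.** Apply Theorem 3.1 with $r=2$ to the law of $(t,u,z)$, where $t$ is uniform, $z\sim\mu_n$ is independent of $t$, and $u=\tilde F_n(t,z)$. Choose all points on the graph of this last relation.

The function $(F(t,\psi(z,\alpha))-u)^p$ is symmetric in $z$. Since $\|u\|_{\rm HK}=2$, Lemma 2.1 bounds its norm by $(V+2)^p$. Therefore

$$\sup_{\alpha\in\Lambda}|\Phi_{\rm emp}(\alpha)-\Phi(\alpha)|\le(V+2)^p\,\mathscr D_s(w^L).$$

The excess value of $\Phi$ at a minimizer of $\Phi_{\rm emp}$ is at most twice this quantity. □
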